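# The Limits of Strong Stationarity for Relaxation Methods for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The butterfly relaxation of Dussault, Haddou and Migot has strongly stationary limits for affine data, under MPCC-LICQ and a hypothesis on the multipliers. We study how far a different relaxation could extend this guarantee. Consider any scheme that replaces each complementarity pair by closed planar sets, chosen independently of the problem, that shrink to the complementarity set. We construct a program with a quadratic objective and MPCC-LICQ on which exact stationary points of the scheme converge to a point with a feasible descent direction. The same happens for some convex $C^1$ objective and, even with local minimizers of the relaxed problems, for some affine program with MPCC-MFCQ. For convex objectives whose gradient has a given modulus of continuity, we prove a lower bound on the rate at which the relaxed set must narrow. This bound is sharp under MPCC-LICQ when the inequalities are convex and equally smooth and the other constraint functions are affine. Finally, we characterize the butterfly relaxations for which the hypothesis on the multipliers can be deleted.

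## 1 Introduction

This paper concerns the Mathematical Program with Complementarity Constraints (MPCC)

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge0, \tag{1}$$

in which all functions are continuously differentiable and $G,H$ have $q$ components. Under MPCC-LICQ, a feasible point has no first-order descent direction exactly when it is strongly (S-) stationary [13]. The weaker C- and M-stationarity conditions do not exclude such directions.

A relaxation method solves a sequence of non-linear programs in which the complementarity set is thickened less and less. The limits of the schemes of Scholtes [14], Lin and Fukushima [10], and Steffensen and Ulbrich [15] are C-stationary under suitable constraint qualifications. Kadrani, Dussault and Benchakroun [6] and Kanzow and Schwartz [7] obtained M-stationary limits; see [5] for a comparison. To conclude S-stationarity, the usual theorems assume that the biactive multipliers at the limit do not vanish, sometimes together with a second-order condition [14, 7, 9].

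Dussault, Haddou and Migot [4] found a result of another kind. Their butterfly relaxation has a slightly curved boundary, and for affine data this curvature alone can rule out spurious limits. They prove S-stationarity under MPCC-LICQ, provided that the multipliers of the relaxed constraints vanish for all pairs that are not biactive at the limit [4, Theorem 3]. We call the latter hypothesis the *support condition*.

One may then hope that a better shape gives S-stationary limits for larger classes of problems. The following example defeats the shapes mentioned above that guarantee M-stationarity.

*Example 1*

$$\min_{x\in\mathbb R^2}\ -x_2+(x_1-2x_2)^2\ \text{ s.t. }\ 0\le x_1\perp x_2\ge0 .$$

The direction $(0,1)$ is a feasible descent direction at the origin. Yet $(2t,t)$ is a local minimizer for the schemes of [6, 7] with parameter $t$. Local minimizers of the butterfly relaxation also converge to the origin, see Example 3.

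The counterexamples known to us treat one method at a time. The closest is due to Lämmel and Shikhman [9, Example 1]. It is a non-convex quadratic program for the feasible set of [7], in which a non-biactive pair passes the relaxation parameter on to a biactive pair. Our main construction also uses a second pair in this way, but it has to work for a relaxed set of unknown shape, whose boundary need not even be continuous.

We prove the following.

1. Every problem-independent pairwise scheme (Definition 3) has a limit that is not B-stationary on some program with a quadratic objective and MPCC-LICQ, and on some affine program with MPCC-MFCQ (Theorem 1).
2. To avoid such limits for convex objectives whose gradient has modulus $\omega$, a scheme must move the corner to a point $(t_k,t_k)$ with $t_k>0$, and narrow from there with a slope much larger than $\omega(t_k)$ (Theorem 2). No scheme avoids them for all convex $C^1$ objectives (Theorem 3), or for all quadratic objectives when a positive tolerance is allowed (Theorem 4). These examples have one pair, so coupling the pairs does not help.
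3. The bound on the slope is sharp under MPCC-LICQ, for convex $f,g$ with that smoothness and affine $h,G,H$ (Theorem 5).
4. The support condition can be deleted from the affine theorem of [4] if and only if the function that shapes the butterfly has a positive derivative of positive decrease (Theorem 6).

These bounds do not concern methods that adapt their sub-problems to the iterates, such as those of Nurkanović and Leyffer [11] and Birgin and Martínez [2], which reach B-stationary points under constraint qualifications.

Section 2 fixes the terminology. Section 3 defines the class of schemes and shows that success on three linear objectives forces some regularity. Section 4 proves the lower bounds and their sharpness. Section 5 returns to the butterfly relaxation, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Non-Linear Programming

Norms are Euclidean, and $s^\pm:=\max(\pm s,0)$. We write $\mathcal T_X(x)$ for the Bouligand tangent cone of $X$ at $x$ and $\mathcal T_X(x)^\circ$ for its polar. A local minimizer $x$ of $f$ on $X$ satisfies $-\nabla f(x)\in\mathcal T_X(x)^\circ$. If $\nabla f(x)^Td>0$ for all non-zero $d\in\mathcal T_X(x)$, then $x$ is a strict local minimizer. When $X$ is described by smooth inequalities, the Guignard constraint qualification (GCQ) says that $\mathcal T_X(x)^\circ$ is generated by the active gradients.

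A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(s)$ for $s>0$. It is subadditive, and $\omega(as)\le\max(1,a)\,\omega(s)$. A function $f$ is *of class $C^{1,\omega}$* if on each bounded set
$$\|\nabla f(x)-\nabla f(y)\|\le L\,\omega(\|x-y\|)$$
for some $L$. A function with a Lipschitz gradient is of class $C^{1,\omega}$ for every $\omega$.

### 2.2 Mathematical Programs with Complementarity Constraints

Let $\mathcal Z$ be the feasible set of (1). At $x^*\in\mathcal Z$, the index sets $\mathcal I^{+0},\mathcal I^{0+},\mathcal I^{00}$ record the signs of $(G_i(x^*),H_i(x^*))$. Put
$$\Gamma:=(g,h,-G,-H),\qquad \lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H),\qquad \mathcal L(x,\lambda):=f(x)+\Gamma(x)^T\lambda .$$
We write $\nu_i:=(\lambda^G_i,\lambda^H_i)$, and $\lambda_N$ for the components of $\lambda$ whose constraint function is non-zero at $x^*$.

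**Definition 1** A point $x^*\in\mathcal Z$ is

- *B-stationary* if $-\nabla f(x^*)\in\mathcal T_{\mathcal Z}(x^*)^\circ$;
- *S-stationary* if some $\lambda$ satisfies $\nabla_x\mathcal L(x^*,\lambda)=0$, $\lambda_N=0$, $\lambda^g\ge0$ and $\nu_i\ge0$ for all $i\in\mathcal I^{00}$.

**Definition 2** *MPCC-LICQ* holds at $x^*\in\mathcal Z$ if $\nabla\Gamma(x^*)\lambda=0$ and $\lambda_N=0$ imply $\lambda=0$. *MPCC-MFCQ* holds if this implication is true for all $\lambda$ with $\lambda^g\ge0$.

S-stationary points are B-stationary, and the converse holds under MPCC-LICQ [13]. The following routine estimate is proved in the Appendix.

**Lemma 1** *Let MPCC-LICQ hold at $x^*\in\mathcal Z$. There is $M>0$ such that, for all $\lambda$ and all $x$ near $x^*$,*
$$\|\lambda\|\le M\big(\|\nabla\Gamma(x)\lambda\|+\|\lambda_N\|\big). \tag{2}$$
*If $x^k\to x^*$, $\nabla_x\mathcal L(x^k,\lambda^k)\to0$ and $\|\lambda^k_N\|\le o(1)\|\lambda^k\|$, then $\lambda^k$ converges to the unique $\lambda^*$ with $\nabla_x\mathcal L(x^*,\lambda^*)=0$ and $\lambda^*_N=0$.*

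## 3 The Relaxation Methods

Let $\mathcal C:=\{z\in\mathbb R^2: 0\le z_1\perp z_2\ge0\}$. In the plane we use the coordinates
$$p(z):=z_1-z_2,\qquad r(z):=z_1+z_2=|p(z)|+2\min(z_1,z_2).$$

**Definition 3** A sequence $\{R_k\}$ of closed subsets of $\mathbb R^2$ is *admissible* if its *width*
$$m_k(p):=\max\{m\in[0,1] : (p^++m,\ p^-+m)\in R_k\}$$
is defined for all $p\in[-1,1]$ and tends to $0$ uniformly. A *pairwise scheme* assigns an admissible sequence $\{R^i_k\}$ to each $q$ and each $i\le q$, independently of the data of (1). Its $k$-th relaxed problem is
$$\min f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0,\ (G_i(x),H_i(x))\in R^i_k,\quad i=1,\dots,q. \tag{3}$$

Any closed sets $R_k\supseteq\mathcal C$ with $\limsup_k R_k=\mathcal C$ are admissible. So are the sets of [6], although they do not contain $\mathcal C$. Different pairs may be given different shapes and different parameters.

**Definition 4** A feasible point $x$ of (3) is *$\epsilon$-stationary* if there is $\lambda$ with
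$$\|\nabla_x\mathcal L(x,\lambda)\|\le\epsilon,\quad\lambda^g\ge0,\quad g(x)^T\lambda^g=0,\quad -\nu_i\in\mathcal T_{R^i_k}(G_i(x),H_i(x))^\circ\ \ \forall i.$$
It is *stationary* if this holds with $\epsilon=0$.

Suppose that the planar sets are described by smooth inequalities satisfying GCQ in the plane, as they are in [4, 6, 7, 10, 14, 15]. Then the stationary points are exactly the KKT points of the relaxed non-linear program.

**Definition 5** A scheme *fails* on a problem if stationary points $x^k$ of (3), with $k$ in an infinite set, converge to a point of $\mathcal Z$ that is not B-stationary. It *fails strongly* if these $x^k$ can also be taken to be local minimizers of (3).

A *planar problem* is a problem $\min\{f(x):x\in\mathcal C\}$. It involves a single admissible sequence, it satisfies MPCC-LICQ everywhere, and the local minimizers of its relaxations are stationary. The origin is not B-stationary when $\partial_1f(0)+\partial_2f(0)<0$.

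Given an admissible sequence, we discard finitely many terms so that $m_k<1$, and put
$$z_k(p):=(p^++m_k(p),\ p^-+m_k(p)),\qquad r_k(p):=|p|+2m_k(p).$$
The functions $m_k$ and $r_k$ are upper semicontinuous because $R_k$ is closed.

**Lemma 2** *Let $|\bar p|<1$. Every $z\in R_k$ close to $z_k(\bar p)$ satisfies*
$$\min(z_1,z_2)\le m_k(p(z))\quad\text{and}\quad r(z)\le r_k(p(z)). \tag{4}$$
*If $r_k$ has derivative $\xi$ at $\bar p$, then $(1-\xi,1+\xi)\in\mathcal T_{R_k}(z_k(\bar p))^\circ$.*

***Proof*** For such $z$ we have $|p(z)|<1$ and $\min(z_1,z_2)<1$. If this minimum is negative, (4) follows from $m_k\ge0$. Otherwise it follows from the definition of $m_k$. In the differentiable case, (4) gives
$$r(z)-r_k(\bar p)\le\xi\,(p(z)-\bar p)+o(\|z-z_k(\bar p)\|).$$
Hence $r(d)-\xi p(d)\le0$ for every tangent direction $d$. □

We have assumed no smoothness of the sets. The next lemma shows that a scheme which handles three linear objectives has a Lipschitz boundary near the corner, and has positive width at fixed points away from it.

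**Lemma 3** *Assume that the admissible sequence $\{R_k\}$ does not fail strongly on the planar problems with objectives $x_1-3x_2$, $x_2-3x_1$ and $-x_2$. Then there are $\delta\in(0,1)$ and $k_0$ such that:*

*(a) $r_k$ is $2$-Lipschitz on $[-\delta,\delta]$ for all $k\ge k_0$;*

*(b) for each $b\in(0,\delta)$, we have $m_k(b)>0$ for infinitely many $k$.*

***Proof*** Suppose that no $\delta,k_0$ satisfy (a). Along a subsequence there are $a_k<a'_k$, both tending to $0$, with
$$|r_k(a'_k)-r_k(a_k)|>2(a'_k-a_k).$$

Assume first that $r_k(a_k')>r_k(a_k)$ infinitely often. For these $k$, let $p_k$ maximize $r_k(p)-2p$ on $[a_k,1]$. Comparison with $a'_k$ shows that $p_k\ne a_k$. The maximum is at least $|a_k|-2a_k$, which tends to $0$. Since $r_k(p)-2p\to|p|-2p$ uniformly, it follows that $p_k\to0$. So $p_k$ is eventually an interior maximizer. By (4), $z_k(p_k)$ is a local minimizer of $-r+2p=x_1-3x_2$ on $R_k$. These points converge to the origin, a contradiction.

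In the other case, maximize $r_k(p)+2p$ on $[-1,a'_k]$ and use the objective $x_2-3x_1$.

Now suppose that no $\delta$ satisfies (b). There is a sequence $b_j$, strictly decreasing to $0$, such that for each $j$ we have $m_k(b_j)=0$ for all large $k$. Choose increasing indices $k_j$ with $m_{k_j}(b_j)=m_{k_j}(b_{j+1})=0$. Since $m_{k_j}\ge0$, its maximum on $[b_{j+1},b_j]$ is attained at an interior point $p_j$. By (4), $z_{k_j}(p_j)$ is a local minimizer of $-x_2$. Again these points converge to the origin, a contradiction.

Both properties persist when $\delta$ is decreased, so a common $\delta$ exists. □

## 4 Theoretical Properties

We treat quadratic and affine programs first, then convex objectives, then approximate stationary points. The last subsection shows that the bound for convex objectives is attained.

### 4.1 Quadratic and Affine Programs

The next theorem shows that neither affine data nor MPCC-LICQ can be weakened to the next natural class, whichever pairwise scheme is used.

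**Theorem 1** *For every pairwise scheme there are two problems, each with two pairs and at most six variables, with the following properties.*

*(i) The first has a polynomial objective of degree at most two, and its only constraints are $0\le x_1\perp x_2\ge0$ and $0\le y_1\perp y_2\ge0$. In particular, MPCC-LICQ holds everywhere. The scheme fails on it.*

*(ii) The second has affine data and satisfies MPCC-MFCQ everywhere. The scheme fails strongly on it.*

In the construction, the pair $y$ is held at a fixed position, where it measures the width of its own relaxed set. This measurement then holds the pair $x$ on a differentiable part of the boundary close to the corner.

***Proof*** Let $\{R_k\}$ and $\{\tilde R_k\}$ be the sequences used for the pairs $x$ and $y$. A tilde marks the objects attached to the second one.

Suppose that one of the sequences fails strongly on a planar problem with a linear objective. Keep that objective, and place the other pair at $z_k(0)$ or $\tilde z_k(0)$ with zero multipliers. This proves both (i) and (ii). We may therefore assume that Lemma 3 holds for both sequences, with common $\delta$ and $k_0$.

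A Lipschitz function of one variable is differentiable almost everywhere. So we can choose $b\in(0,\delta)$ at which all the functions $\tilde r_k$, $k\ge k_0$, are differentiable. Put $w_k:=\tilde m_k(b)$. By Lemma 3(b), the set $K:=\{k\ge k_0:0<w_k<\delta\}$ is infinite. Since $w_k>0$ on $K$, we can also choose $c\in(0,\frac12)$ such that $r_k$ is differentiable at $cw_k$ for all $k\in K$. For $k\in K$, define
$$x^k:=z_k(cw_k)\to(0,0),\qquad y^k:=\tilde z_k(b)=(b+w_k,w_k)\to(b,0).$$
The affine functions
$$e_1:=y_1-y_2-b,\qquad e_2:=x_1-x_2-cy_2$$
vanish at $(x^k,y^k)$. Let
$$Q(x,y,u,v):=-(x_1+x_2+y_1+y_2)+ue_1+ve_2, \tag{5}$$
and put
$$v_k:=r_k'(cw_k),\qquad\zeta_k:=\tilde r_k'(b),\qquad\mu_k:=1+\tfrac12cv_k,\qquad u_k:=1-\mu_k(1-\zeta_k).$$
Then $|v_k|,|\zeta_k|\le2$ and $\mu_k\in[\frac12,\frac32]$. Shrinking $K$, we may assume that $(u_k,v_k)\to(u^*,v^*)$. At $(u,v)=(u_k,v_k)$,
$$-\nabla_xQ=(1-v_k,1+v_k),\qquad-\nabla_yQ=(1-u_k,\,1+u_k+cv_k)=\mu_k(1-\zeta_k,1+\zeta_k). \tag{6}$$
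By Lemma 2, these vectors belong to $\mathcal T_{R_k}(x^k)^\circ$ and $\mathcal T_{\tilde R_k}(y^k)^\circ$, respectively.

(i) Take the objective $Q$, with $u$ and $v$ free. Since $\partial_uQ=e_1$ and $\partial_vQ=e_2$, relation (6) shows that $(x^k,y^k,u_k,v_k)$ is stationary. At the limit, $x=0$ and $\partial_{x_1}Q+\partial_{x_2}Q=-2$. Increasing one of $x_1,x_2$ is therefore a feasible descent direction.

(ii) In the variables $(x,y,\alpha,\beta)$, consider the affine program
$$\min\ f:=Q(x,y,u^*,v^*)+\tfrac12(\alpha+\beta)\ \text{ s.t. }\ \pm e_1\le\alpha,\ \ \pm e_2\le\beta,\ \ x\in\mathcal C,\ \ y\in\mathcal C .$$
In a vanishing combination of constraint gradients with $\lambda^g\ge0$, the components along $\alpha$ and $\beta$ force $\lambda^g=0$. The remaining gradients are distinct coordinate vectors up to sign. So MPCC-MFCQ holds everywhere.

Take $k\in K$ so large that $|u_k-u^*|,|v_k-v^*|\le\frac14$. Give the inequalities $\pm e_1\le\alpha$ and $\pm e_2\le\beta$ the positive multipliers
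$$\tfrac14\pm\tfrac12(u_k-u^*)\qquad\text{and}\qquad\tfrac14\pm\tfrac12(v_k-v^*).$$
Adding the corresponding terms to $f$ gives exactly $Q(x,y,u_k,v_k)$. Hence $(x^k,y^k,0,0)$ is stationary by (6).

Let $d=(d_x,d_y,d_\alpha,d_\beta)$ be tangent to the relaxed feasible set at this point. Then $|p(d_y)|\le d_\alpha$ and $|p(d_x)-c\,d_{y,2}|\le d_\beta$, so that
$$\nabla f^Td\ \ge\ \big[v_kp(d_x)-r(d_x)\big]+\mu_k\big[\zeta_kp(d_y)-r(d_y)\big]+\tfrac14d_\alpha+\tfrac14d_\beta .$$
The four terms are non-negative. If $\nabla f^Td\le0$, they all vanish. We then obtain in turn $p(d_y)=0$, $r(d_y)=0$, $p(d_x)=0$ and $r(d_x)=0$, so $d=0$. Thus $(x^k,y^k,0,0)$ is a strict local minimizer.

Finally, choose $\sigma\in\{-1,1\}$ with $\sigma v^*\le0$. The ray
$$x=s(\sigma^+,\sigma^-),\qquad y=(b,0),\qquad\alpha=0,\qquad\beta=s\qquad(s\ge0)$$
is feasible and starts at the limit point. Along it, $f$ has slope $-1+\sigma v^*+\frac12<0$. □

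*Remark 1* The failure on (5) is not explained by S-stationary points of the MPCC accumulating at the limit. Stationarity in $u$ and $v$ forces $y=(b,0)$ and $x=0$, so that problem has no S-stationary point at all. Nor is it due to unboundedness, since the bounds $\pm10$ can be imposed on all variables without becoming active. In part (i), we do not claim that the stationary points are local minimizers.

### 4.2 Convex Objectives

Theorems 2 to 4 use one pair only. They therefore apply also to a method that couples several pairs, provided that it reduces to an admissible sequence when $q=1$.

Define the *corner size* $t_k$ and, when it is positive, the *taper* $\tau_k$ by
$$t_k:=m_k(0),\qquad\tau_k:=\frac{m_k(0)-m_k(t_k)}{t_k}.$$
The taper is the average rate at which the relaxed set narrows next to its corner.

**Theorem 2** *Let $\omega$ be a modulus. Assume that the admissible sequence $\{R_k\}$ does not fail strongly on any planar problem with a convex objective of class $C^{1,\omega}$. Then $t_k>0$ for all large $k$, and*
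$$\lim_{k\to\infty}\frac{\tau_k}{\omega(t_k)}=+\infty. \tag{7}$$

***Proof*** We begin with a criterion for strong failure. Let $f(x)=F(x_1-x_2,x_2)$ be of class $C^1$, with $\nabla f(0)=(0,-1)$. Assume that

- $F(p,0)>F(0,0)$ for $0<p\le1$;
- for some $\eta>0$ and all $p\in[0,1]$, the function $F(p,\cdot)$ is decreasing on $(-\infty,\eta]$.

For large $k$, the function $\psi_k(p):=F(p,m_k(p))$ is lower semicontinuous on $[0,1]$. It converges uniformly to $F(\cdot,0)$, so its minimizers $p_k$ tend to $0$. If $0<p_k<1$, then (4) gives
$$f(z)\ge\psi_k(p(z))\ge\psi_k(p_k)=f(z_k(p_k))$$
for $z\in R_k$ near $z_k(p_k)$. Hence the sequence fails strongly on $f$ if, for infinitely many $k$, the point $0$ does not minimize $\psi_k$.

Suppose now that $t_k=0$ along a subsequence. If infinitely many of these $m_k$ vanish on an interval $(0,\delta_k)$, then the points $(p_k,0)$ with $0<p_k<\min(\delta_k,1/k)$ are local minimizers of $-x_2$, which is excluded. Otherwise, after relabelling, there are $s_k\in(0,1)$, strictly decreasing to $0$, with $a_k:=m_k(s_k)>0$. Let
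$$\Psi(p):=\sum_{j\ge1}2^{-j}\min(a_1,\dots,a_j)\,\big((p-s_j)^+\big)^2 .$$
This function is convex, has a Lipschitz derivative, vanishes for $p\le0$ and is positive for $p>0$. Moreover $\Psi(s_k)\le\sum_{j>k}2^{-j}a_k<a_k$. For $F(p,m):=\Psi(p)-m$ we get $\psi_k(s_k)<0=\psi_k(0)$, and the criterion gives a contradiction. So $t_k>0$ for large $k$.

Suppose that (7) is false. Then there is $A>0$ with $\tau_k\le A\omega(t_k)$ along a subsequence. Let $\Omega(s):=\int_0^{|s|}\omega$. This function is convex and of class $C^{1,\omega}$, and concavity of $\omega$ gives
$$\tfrac12s\omega(s)\le\Omega(s)\le s\omega(s)\qquad(s\ge0).$$
Take $F(p,m):=-m+5A\,\Omega(p-m)$. The assumptions of the criterion hold for any $\eta>0$ with $5A\omega(\eta)<1$.

Take $k$ in the subsequence so large that $m_k\le\eta$, and write $t=t_k$. Since $m_k(t)\ge t-At\omega(t)$,
$$\psi_k(t)\le-t+At\omega(t)+5A\,\Omega\big(At\omega(t)\big)\le-t+At\omega(t)\big(1+5A\omega(t)\big)<-t+2At\omega(t).$$
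On the other hand, $\psi_k(0)=-t+5A\,\Omega(t)\ge-t+\frac52At\omega(t)$. The criterion again gives a contradiction. □

The sets of [6, 7, 9] have $\tau_k=0$, and the butterfly has $t_k=0$. Theorem 2 thus rules out all of them, even for Lipschitz gradients. If no modulus is prescribed, every admissible sequence is ruled out.

**Theorem 3** *Every admissible sequence fails on some planar problem with a convex, continuously differentiable objective.*

***Proof*** By Lemma 3 and Theorem 2, we may assume that, for large $k$, the function $r_k$ is $2$-Lipschitz on $[-\delta,\delta]$ and $0<t_k<\delta$. Choose $p_k\in(0,t_k/4)$ at which $r_k$ has a derivative $\xi_k\in[-2,2]$. Note that
$$r_k(p_k)\ge2t_k-2p_k>4p_k.$$

Pass to a subsequence on which $\xi_k$ is monotone. Put $c:=0$ if it is non-increasing, and $c:=\frac14$ otherwise. Let
$$e_k:=p_k-c\,r_k(p_k),\qquad v_k:=\frac{\xi_k}{1-c\xi_k}.$$
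The numbers $e_k$ tend to $0$. They are positive in the first case and negative in the second. Along a further subsequence, they are strictly decreasing in the first case and strictly increasing in the second.

Since $v_k$ is an increasing function of $\xi_k$, the assignment $e_k\mapsto v_k$ is non-decreasing in both cases. Moreover, $v_k$ has a limit $v^*$. Linear interpolation, extended by constants, gives a continuous non-decreasing function on $\mathbb R$ with value $v_k$ at $e_k$ and $v^*$ at $0$. Let $\Psi$ be a primitive of this function, and put
$$f(x):=-r(x)+\Psi\big(p(x)-c\,r(x)\big).$$
Then $f$ is convex and of class $C^1$. Using $1+cv_k=(1-c\xi_k)^{-1}\ge\frac23$, we find
$$-\nabla f(z_k(p_k))=(1+cv_k)(1,1)-v_k(1,-1)=(1+cv_k)(1-\xi_k,1+\xi_k).$$
By Lemma 2, the points $z_k(p_k)$ are stationary. They converge to the origin, where $\partial_1f+\partial_2f=-2(1+cv^*)<0$. □

### 4.3 Convergence of the epsilon-stationary points

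Inexact solutions are known to weaken the limits of particular schemes [8], and stricter notions of approximate stationarity have been proposed as a remedy [3]. Definition 4 is of this stricter type, since only the gradient equation is inexact. Even so, any positive tolerance makes the second pair in Theorem 1(i) unnecessary.

**Theorem 4** *Let $\{R_k\}$ be admissible and let $\epsilon_k>0$ be arbitrary. For at least one of the objectives*
$$x_1-3x_2,\qquad x_2-3x_1,\qquad-x_2,\qquad-x_1-x_2+v(x_1-x_2),$$
*minimized over $x\in\mathcal C$ and $v\in\mathbb R$, there are $\epsilon_k$-stationary points, with $k$ in an infinite set, that converge to a feasible point which is not B-stationary.*

***Proof*** If the first three objectives do not qualify, Lemma 3 applies. Choose $p_k$ with $|p_k|<\min(\epsilon_k,\delta,1/k)$ at which $r_k$ has a derivative $v_k\in[-2,2]$. For the fourth objective, Lemma 2 shows that $(z_k(p_k),v_k)$ satisfies the stationarity conditions in $x$ exactly. The residual in $v$ is $p_k$. A subsequence converges to a point $(0,v^*)$, where the two partial derivatives in $x$ sum to $-2$. □

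### 4.4 Sharpness of the Bound on the Taper

For $t>0$ and $0<\kappa<1$, let
$$R_{t,\kappa}:=\{z\ge0:\ \min(z_1,z_2)\,\max(z_1,z_2)^\kappa\le t^{1+\kappa}\}.$$
The limit cases $\kappa=0$ and $\kappa=1$ are the sets of [7] and [14]. The corner size is $t$. The number $y=1-\tau$, where $\tau$ is the taper, solves $y=(1+y)^{-\kappa}$. Hence $\tau\sim\kappa\ln2$ as $\kappa\to0$.

To describe this set smoothly, put $w(s):=t(t/s)^\kappa$ for $s\ge t$ and $w(s):=t+\kappa(t-s)$ for $s<t$. Let $\phi$ be the $C^1$ function of [7],
$$\phi(a,b):=ab\ \text{ if }a+b\ge0,\qquad\phi(a,b):=-\tfrac12(a^2+b^2)\ \text{ otherwise},$$
which has the sign of $\min(a,b)$. Then $R_{t,\kappa}$ is given by $z\ge0$ and $\phi(z_1-w(z_2),z_2-w(z_1))\le0$. This is the shifted butterfly of [4, Section 5.1] with the sign of its non-linear term reversed.

At $(t,t)$ the tangent cone is the union of two distinct half-planes, so its polar is $\{0\}$. At all other points the active gradients are independent. Hence GCQ holds. Moreover, if $-\nu\in\mathcal T_{R_{t,\kappa}}(z)^\circ$, then either $\nu\ge0$ and $\nu^Tz=0$, or, up to exchanging the two coordinates,
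$$z_2>t,\qquad z_1=w(z_2),\qquad\nu=-\mu\,(1,\ \kappa z_1/z_2),\qquad\mu>0. \tag{8}$$

When $\kappa_k\to0$, condition (7) for these sets reads $\omega(t_k)=o(\kappa_k)$. The next theorem shows that it is also sufficient, for any number of pairs.

**Theorem 5** *Let $f$ and the components of $g$ be convex and of class $C^{1,\omega}$, and let $h,G,H$ be affine. Use $R_{t_k,\kappa_k}$ for every pair, where*
$$t_k\to0,\qquad\kappa_k\to0,\qquad\omega(t_k)=o(\kappa_k),\qquad\epsilon_k=O(\kappa_kt_k^{1+\kappa_k}).$$
*If $\epsilon_k$-stationary points $x^k$ converge to $x^*$ and MPCC-LICQ holds at $x^*$, then $x^*$ is S-stationary.*

***Proof*** The limit is feasible. Let $\lambda^k$ be multipliers for $x^k$. Pass to a subsequence and exchange $G_i$ with $H_i$ where needed, so that the pairs in a fixed set $W$ satisfy (8), with factors $\mu_i^k$, and the other pairs satisfy the first alternative.

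For $i\in W$ we have $G_i(x^*)=0$ and $|\lambda_i^{H,k}|\le\kappa_k|\lambda^{G,k}_i|$. For large $k$, the only components of $\lambda^k_N$ that can be non-zero are the $\lambda_i^{H,k}$ with $i\in W\cap\mathcal I^{0+}$. Lemma 1 therefore gives $\lambda^k\to\lambda^*$. The limit satisfies $\lambda^{g,*}\ge0$, $\nu_i^*\ge0$ for $i\notin W$, and $\lambda_i^{G,*}\le0=\lambda_i^{H,*}$ for $i\in W$.

Let $W^-:=\{i\in W:\lambda_i^{G,*}<0\}$, and assume by contradiction that $W^-$ meets $\mathcal I^{00}$. Along a subsequence, a fixed index $j$ minimizes $H_i(x^k)$ over $W^-$. Then $j\in\mathcal I^{00}$. Put $a_k:=G_j(x^k)$ and $\mu^*:=-\lambda_j^{G,*}>0$. Since $w$ is decreasing and $H_j(x^k)\to0$, for large $k$ we have
$$t_k^{1+\kappa_k}\le a_k\le t_k,\qquad G_i(x^k)\le a_k\quad\forall i\in W^-\cup(W\cap\mathcal I^{0+}).$$
In particular, $\epsilon_k$ and $\|\lambda_N^k\|$ are $O(\kappa_ka_k)$.

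Let $\ell:=\mathcal L(\cdot,\lambda^*)$ and $D_k:=\|\nabla\ell(x^k)\|$. Applying (2) to $\lambda^k-\lambda^*$ at $x^k$ gives
$$\|\lambda^k-\lambda^*\|\le MD_k+O(\kappa_ka_k). \tag{9}$$
By convexity, $\mathcal L(x^*,\lambda^k)\ge\mathcal L(x^k,\lambda^k)-\epsilon_k\|x^k-x^*\|$. Therefore
$$\ell(x^k)-\ell(x^*)\le(\lambda^*-\lambda^k)^T\big(\Gamma(x^k)-\Gamma(x^*)\big)+o(\kappa_ka_k).$$

We estimate the scalar product term by term. The equalities contribute $0$. The inequalities contribute $g(x^k)^T\lambda^{g,*}+g(x^*)^T\lambda^{g,k}\le0$. In the same way, each pair $i\notin W$ contributes a non-positive amount. A pair $i\in W$ contributes
$$(\lambda_i^{G,k}-\lambda_i^{G,*})\,G_i(x^k)+\lambda_i^{H,k}\big(H_i(x^k)-H_i(x^*)\big).$$

- The first term is non-positive if $i\notin W^-$, and at most $\|\lambda^k-\lambda^*\|a_k$ if $i\in W^-$.
- The second term is $o(\kappa_ka_k)$ if $i\in\mathcal I^{0+}$, and equals $-\mu_i^k\kappa_kG_i(x^k)\le0$ if $i\in\mathcal I^{00}$.

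Keeping this last negative term for $i=j$ and using (9), we obtain, with $s_k:=qMa_k$,
$$\ell(x^k)-\ell(x^*)\le s_kD_k-(\mu^*+o(1))\kappa_ka_k. \tag{10}$$

The function $\ell$ is convex and $\nabla\ell(x^*)=0$, so $x^*$ minimizes $\ell$. Compare $\ell(x^*)$ with the value after a step of length $s_k$ from $x^k$ in the direction $-\nabla\ell(x^k)$. For some constant $L$, this gives
$$\ell(x^k)-\ell(x^*)\ge s_kD_k-Ls_k\omega(s_k), \tag{11}$$
which is also true when $D_k=0$. Combining (10) and (11) and dividing by $a_k$ yields
$$(\mu^*+o(1))\kappa_k\le LqM\,\omega(qMt_k)=O(\omega(t_k)).$$
This contradicts $\omega(t_k)=o(\kappa_k)$. □

*Example 2* The choice $\kappa_k=1/\ln(1/t_k)$ works for all Hölder exponents at once, with tolerance $\epsilon_k=O(t_k/\ln(1/t_k))$. By Theorem 3, no choice works for all moduli at once.

*Remark 2* Theorem 5 is not vacuous. For small $t$, the local minimizers of (3) near a point with MPCC-LICQ are stationary. Indeed, a pair $i\in\mathcal I^{0+}$ is locally constrained by $0\le G_i\le w(H_i)$. At most one of these inequalities is active, and its gradient is $\pm\nabla G_i+O(t)$. The case $\mathcal I^{+0}$ is symmetric. These active functions, together with $h$, the active $g_i$ and the biactive pairs, form a map with surjective derivative. The polar of the tangent cone of a preimage under such a map is obtained by the chain rule, and that of a product is the product of the polars [12, Exercise 6.7 and Proposition 6.41].

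## 5 The Butterfly Relaxation in the Affine Case

We recall the construction of [4]. Let $\theta$ be a concave, non-decreasing $C^1$ function with $\theta(0)=0$ and $\lim_{s\to\infty}\theta(s)=1$. Put $\theta_{t_1}(s):=\theta(s/t_1)$ for $s\ge0$ and $\theta_{t_1}(s):=s\theta'(0)/t_1$ for $s<0$. For positive parameters $t_1,t_2,\bar t$ with $t_2\theta'(0)<t_1$, the butterfly set is given by
$$z_1\ge-\bar t,\qquad z_2\ge-\bar t,\qquad\phi\big(z_1-t_2\theta_{t_1}(z_2),\ z_2-t_2\theta_{t_1}(z_1)\big)\le0 .$$

The last constraint can be active only when $z\ge0$, and its gradient vanishes at the origin [4, Lemmas 1 and 3]. So the KKT conditions allow exactly two forms for the multiplier of a pair. Either $\nu\ge0$ and $\nu$ is complementary to the two bounds, or, up to exchanging the coordinates,
$$z_2>0,\qquad z_1=t_2\theta(z_2/t_1),\qquad\nu=\mu\Big(-1,\ \frac{t_2}{t_1}\theta'(z_2/t_1)\Big),\qquad\mu>0. \tag{12}$$

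The next theorem settles when the support condition is superfluous. The decay condition in it is called *positive decrease* in the theory of regular variation [1].

**Theorem 6** *The following statements are equivalent.*

*(a) For all affine data and all positive parameters $t_{1,k},t_{2,k},\bar t_k\to0$ with $t_{2,k}=o(t_{1,k})$, every limit of KKT points of the butterfly relaxation at which MPCC-LICQ holds is S-stationary.*

*(b) $\theta'>0$ on $[0,\infty)$, and $\displaystyle\limsup_{s\to\infty}\theta'(\gamma s)/\theta'(s)<1$ for some $\gamma>1$.*

***Proof*** Assume (b). There are $\eta<1$ and $s_0$ with $\theta'(\gamma s)\le\eta\theta'(s)$ for $s\ge s_0$. Let $S_k\to\infty$ and $0\le s_k=o(S_k)$. For each integer $l\ge1$ we eventually have $\gamma^{-l}S_k\ge\max(s_0,s_k)$, and then $\theta'(S_k)\le\eta^l\theta'(s_k)$. Thus
$$\theta'(S_k)/\theta'(s_k)\to0. \tag{13}$$

Let KKT points $x^k$ converge to $x^*$ as in (a), and put $\kappa_k:=t_{2,k}/t_{1,k}$. As in the proof of Theorem 5, we may assume that the pairs in a fixed set $W$ satisfy (12) and that the others have $\nu_i^k\ge0$. For $i\in W$ we have $G_i(x^*)=0$ and $|\lambda_i^{H,k}|\le\kappa_k\theta'(0)|\lambda_i^{G,k}|$. For large $k$, only the $\lambda_i^{H,k}$ with $i\in W\cap\mathcal I^{0+}$ contribute to $\lambda_N^k$. By Lemma 1, $\lambda^k\to\lambda^*$, and $\lambda_i^{H,*}=0$ on $W$.

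Let $b>0$ be smaller than every positive $H_i(x^*)$. All gradients are constant, so $\nabla\Gamma\,(\lambda^k-\lambda^*)=0$. By (2) and (12),
$$\|\lambda^k-\lambda^*\|\le M\|\lambda_N^k\|=O\big(\kappa_k\theta'(b/t_{1,k})\big).$$
If $x^*$ is not S-stationary, some $j\in W\cap\mathcal I^{00}$ has $\mu_j^k\to\mu^*>0$. Then
$$\|\lambda^k-\lambda^*\|\ge\lambda_j^{H,k}=\mu_j^k\kappa_k\theta'\big(H_j(x^k)/t_{1,k}\big).$$
Since $H_j(x^k)\to0$, the two estimates contradict (13). This proves (a).

Conversely, assume that (b) is false. If $\theta'(s_0)=0$ for some $s_0$, then $s_0>0$ and $\theta(s_0)=1$. By (12), the points $(t_{2,k},s_0t_{1,k})$ are KKT points for the planar problem with objective $-x_1$. They converge to the origin, so (a) is false.

It remains to treat the case where $\theta'>0$ and the upper limit in (b) equals $1$ for every $\gamma>1$. For $k\ge4$, choose an increasing sequence $s_k\ge k$ with $\theta'(s_k)\le2\theta'(ks_k)$. Put $t_{1,k}=\bar t_k:=1/(ks_k)$ and $t_{2,k}:=t_{1,k}^2$, and consider
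$$\min_{x\in\mathbb R^3}\ -x_1-x_3\ \text{ s.t. }\ 0\le x_1\perp x_2\ge0,\quad0\le x_3\perp1-3x_2\ge0 .$$
The continuous function
$$s\mapsto\theta'(s/t_{1,k})-3\,\theta'\big((1-3s)/t_{1,k}\big)$$
is positive at $s=0$ for large $k$, because $\theta'$ tends to $0$ at infinity. At $s=1/k$ it is at most $2\theta'(ks_k)-3\theta'(ks_k)<0$. So it has a zero $\sigma_k\in(0,1/k)$. The point
$$x^k:=\Big(t_{2,k}\theta(\sigma_k/t_{1,k}),\ \ \sigma_k,\ \ t_{2,k}\theta\big((1-3\sigma_k)/t_{1,k}\big)\Big)$$
is a KKT point, with $\mu=1$ in (12) for both pairs. It converges to the origin. There MPCC-LICQ holds and $(1,0,0)$ is a feasible descent direction. So (a) is false. □

The two functions proposed in [4], $s/(1+s)$ and $1-e^{-s}$, satisfy (b). For them the support condition can be deleted. The planar example in the proof satisfies the support condition trivially, so [4, Theorem 3] should be read with the assumption $\theta'>0$.

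The following examples show that the affine hypothesis is needed for every $\theta$, and that (b) does not follow from smoothness and strict concavity.

*Example 3* The objective of Example 1 corresponds to $F(p,m)=-m+(p-m)^2$ in the proof of Theorem 2. For $p\ge0$, the width of the butterfly solves $m=t_2\theta((p+m)/t_1)$. Hence $m_k(p)\ge t_{2,k}\theta(p/t_{1,k})$, and $m_k(p)=O(p)$ as $p\downarrow0$. Since $\theta'(0)>0$, we get $\psi_k(p)<0=\psi_k(0)$ for small $p>0$. So the butterfly relaxation fails strongly on this convex quadratic program, for every $\theta$ and all parameter sequences tending to $0$.

*Example 4* The function
$$\theta(s):=\sum_{j\ge1}2^{-j}\big(1-e^{-s/j!}\big)$$
is analytic, increasing and strictly concave, with limit $1$. Fix $\gamma\ge1$ and let $s_j:=j!/\sqrt j$. Consider the series for $2^jj!\,\theta'(\gamma s_j)$.

- The $j$-th term tends to $1$.
- The later terms sum to at most $1/(j+1)$.
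- A term of index $i<j$ is at most $\rho^2e^{-\sqrt\rho}$, where $\rho=j!/i!\ge j$, so the earlier terms sum to $o(1)$.

Therefore $\theta'(\gamma s_j)/\theta'(s_j)\to1$ for every $\gamma$, and (b) fails.

## 6 Concluding Remarks

The affine theorem of [4] can be improved in two ways. Its support condition is unnecessary for the usual functions $\theta$. After the wings are made to narrow, it extends under MPCC-LICQ to convex $f$ and $g$ with any prescribed modulus of smoothness, and the narrowing required by Theorem 2 suffices.

No problem-independent pairwise scheme extends it to all quadratic objectives, to all convex $C^1$ objectives, or, with B-stationarity as the conclusion, to affine programs with MPCC-MFCQ. Theorem 1 uses the product structure of the relaxed set, and we make no corresponding claim for exact stationary points of schemes that couple the pairs. For quadratic objectives, Theorem 4 shows that any gain from coupling is lost as soon as a positive tolerance is prescribed.

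## Appendix

## 7 Proof of a Technical Lemma

***Proof of Lemma 1*** By MPCC-LICQ, the linear map $\lambda\mapsto(\nabla\Gamma(x^*)\lambda,\lambda_N)$ is injective. Its smallest singular value stays bounded away from $0$ when $\nabla\Gamma(x^*)$ is replaced by $\nabla\Gamma(x)$ with $x$ near $x^*$. This gives (2).

In the second statement, $\nabla\Gamma(x^k)\lambda^k\to-\nabla f(x^*)$. So (2) gives $\|\lambda^k\|\le O(1)+o(1)\|\lambda^k\|$. Hence $\{\lambda^k\}$ is bounded and $\lambda_N^k\to0$. Every cluster point $\lambda^*$ satisfies $\nabla_x\mathcal L(x^*,\lambda^*)=0$ and $\lambda_N^*=0$. By injectivity there is only one such vector. □

## References

1. N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
2. E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404, 2026.
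3. J.-P. Dussault, M. Haddou, A. Kadrani, and T. Migot. On approximate stationary points of the regularized mathematical program with complementarity constraints. *Journal of Optimization Theory and Applications*, 2020.
4. J.-P. Dussault, M. Haddou, and T. Migot. The new butterfly relaxation method for mathematical programs with complementarity constraints. Preprint hal-01525399v5, 2023. Published version: doi:10.1007/978-981-16-1819-2_3.
5. T. Hoheisel, C. Kanzow, and A. Schwartz. Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Mathematical Programming*, 137(1-2):257–288, 2013.
6. A. Kadrani, J.-P. Dussault, and A. Benchakroun. A new regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 20(1):78–103, 2009.
7. C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM Journal on Optimization*, 23(2):770–798, 2013.
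8. C. Kanzow and A. Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. *Mathematics of Operations Research*, 40(2):253–275, 2015.
9. S. Lämmel and V. Shikhman. Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757, 2026.
10. G.-H. Lin and M. Fukushima. A modified relaxation scheme for mathematical programs with complementarity constraints. *Annals of Operations Research*, 133(1-4):63–84, 2005.
11. A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835, 2025.
12. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
13. H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.
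14. S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 11(4):918–936, 2001.
15. S. Steffensen and M. Ulbrich. A new relaxation scheme for mathematical programs with equilibrium constraints. *SIAM Journal on Optimization*, 20(5):2504–2539, 2010.
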